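# Sufficient Descent under Condition A: An All-or-Nothing Law for Accelerating Star-Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differentiable star-convex (more generally, quasar-convex) functions that satisfy Condition A, a one-sided quadratic bound with constant $\mu$, and have an initial level set of radius $D$. A trial point may be accepted only if it lowers the objective by a fixed multiple of the squared gradient norm at the current iterate. We prove that, in high dimension, the least error attainable by a randomized first-order method with $N$ evaluations and $m\le N$ rejected trials has the order $\mu D^2/(N+m^2)$, up to a logarithm in the second term. Steepest descent is thus optimal until almost $\sqrt N$ rejections are allowed. The law changes if the gradient is Lipschitz with a constant of order $\mu$, or if the function is also pseudo-convex. Then, for each $\alpha\in(0,1]$, the error $O(N^{-1-\alpha})$ is attainable with $O(N^\alpha)$ rejections. In the pseudo-convex case this is done by a deterministic, fully adaptive method.

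**Keywords:** Condition A, star-convex function, pseudo-convex function, steepest descent, sufficient decrease, oracle complexity

**MS​C classes:** 90C26, 90C60, 65K05

## 1. Introduction

Descent methods, beginning with Cauchy's, are usually analysed through the inequality

$$f(x_{k+1})\le f(x_k)-C\|\nabla f(x_k)\|^2. \tag{1}$$

In [1], Gabidullina obtains (1) for an adaptive steepest descent method (ASDM), which uses the step-size rules of [2], and derives the rate $O(1/k)$ for pseudo-convex functions. Two features of that work motivate ours. A Lipschitz gradient is replaced there by the weaker Condition A. Moreover, after finitely many unsuccessful trials, every evaluation made by ASDM satisfies (1). We ask whether $O(1/k)$ is the best rate for methods of this kind, and how many unsuccessful trials a better rate requires.

The terminology needs a comment. Any method can be made monotone by reporting the best point found so far. We therefore look at all points where the function is evaluated, and call *rejected* those that must be deleted for the rest to satisfy (1). The remark that relaxation is too expensive for optimal methods appears in Nesterov's book [3]. Counting rejections is one way to make it quantitative.

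For quadratic Condition A, the rate proof in [1] uses pseudo-convexity only through an inequality now called quasar-convexity. The closest earlier work concerns this class.

In [4] and [5], the rate $O(1/k^2)$ is obtained with exact minimization over low-dimensional sets. The method of [5] restarts by a test involving the optimal value. In [6], exact minimization is replaced by a binary search, at the cost of a logarithm, and a nearly matching deterministic lower bound is proved. Constraints are treated in [7].

In [8], the search is replaced by a random choice of the intermediate point, following [9].

In [10] and [11], steepest descent is accelerated on convex functions by long steps, which need not decrease the objective.

These results count all evaluations alike and are stated for Lipschitz gradients. Our contributions are summarized in the table. It gives the error attainable with $N$ evaluations and $O(N^\alpha)$ rejections, $0<\alpha\le1$, when the other parameters are fixed.

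| Quasar-convex objective with | Error | Statement |
|---|---|---|
| Condition A only | of order $N^{-1}$ if $\alpha<1/2$; of order $N^{-2\alpha}$ up to a logarithm if $\alpha\ge1/2$ | Corollary 3.1 |
| a Lipschitz gradient | $O(N^{-1-\alpha})$, randomized | Theorem 4.1 |
| Condition A and pseudo-convexity | $O(N^{-1-\alpha})$, deterministic and fully adaptive | Theorem 4.2 |

The main result is the lower bound in the first row, Theorem 3.1. It says that nothing essentially improves on the better of two extreme strategies: $N$ steps of steepest descent, or an accelerated method run for only as many steps as there are rejections to spend. In particular, the rate of ASDM is optimal on the class covered by its proof, even against randomized methods with momentum and $N^{0.49}$ rejections. The second row shows that Condition A and a Lipschitz gradient lead to polynomially different complexities. The third shows that pseudo-convexity, which adds nothing to the rate in [1], is enough to remove the obstruction.

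The lower bound concerns the test (1) with $C>0$, and its dependence on $C$ is explicit. We make no claim about acceptance after an arbitrarily small decrease. The dimension in the lower bound is polynomial in the inverse accuracy. Hiding directions in high dimension is a classical technique [12, 13, 14]. What is specific here is the function in which they are hidden.

Section 2 contains the definitions. Section 3 proves the lower bound and shows that it is nearly attained. Section 4 presents the two algorithms, and Section 5 concludes.

## 2. Definitions and Preliminaries

We minimize a continuously differentiable function $f$ on $\mathbb R^d$, starting from $x_0$. Let $x^*$ be a global minimizer, and put $\Delta(x)=f(x)-f(x^*)$ and $s_+=\max\{s,0\}$.

**Definition 2.1** (Condition A, see [1]). The function $f$ satisfies Condition A with constant $\mu$ if, for all $x,y$ and $\lambda\in[0,1]$,

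$$f(\lambda x+(1-\lambda)y)\ge \lambda f(x)+(1-\lambda)f(y)-\lambda(1-\lambda)\mu\|x-y\|^2.$$

This says that $f-\mu\|\cdot\|^2$ is concave or, equivalently, that

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\mu\|y-x\|^2. \tag{2}$$

A $2\mu$-Lipschitz gradient implies Condition A. The condition is also preserved by pointwise minima.

**Definition 2.2** (the class). For $\theta\in(0,1]$, the class $\mathcal A(\mu,\theta,D)$ consists of the functions, in any dimension, that satisfy Condition A and have a minimizer $x^*$ such that

$$\langle\nabla f(x),x-x^*\rangle\ge\theta\Delta(x)\quad\text{for all }x, \tag{3}$$

and $\|x-x^*\|\le D$ whenever $f(x)\le f(x_0)$.

Inequality (3) is quasar-convexity, and for $\theta=1$ it is star-convexity. In [1] it is imposed along the iterates. Since we compare different methods, we impose it everywhere.

**Definition 2.3** (pseudo-convexity [15]). The function $f$ is pseudo-convex if $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$.

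A *method* evaluates $(f,\nabla f)$ at points $x_0,x_1,\dots$. Each point is a measurable function of the earlier answers and of a random seed. Fix $\sigma\in(0,1]$.

**Definition 2.4** (rejections). A run $x_0,\dots,x_k$ has at most $m$ rejections if at most $m$ of the points $x_1,\dots,x_k$ can be deleted so that any two consecutive remaining points $x,x'$ satisfy

$$f(x')\le f(x)-\frac{\sigma}{\mu}\|\nabla f(x)\|^2. \tag{4}$$

The remaining points are called accepted. They may be chosen after the run.

A method *reaches accuracy $\delta$ within $(N,m)$* if, for some $k\le N$, the run $x_0,\dots,x_k$ has at most $m$ rejections and $\Delta(x_k)\le\delta$. Throughout,

$$K=\mu D^2/\delta\ge1.$$

**Lemma 2.1** (elementary estimates). *Let $f\in\mathcal A(\mu,\theta,D)$.*

*(a) $\Delta(x)\le\mu\|x-x^*\|^2$.*

*(b) $\Delta(x^*+\lambda(x-x^*))\le\lambda^\theta\Delta(x)$ for $\lambda\in[0,1]$.*

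*(c) The steps $x_{k+1}=x_k-\nabla f(x_k)/(2\mu)$ satisfy (4) with $\sigma=1/4$, and $\Delta(x_k)\le4\mu D^2/(\theta^2k)$.*

**Proof.** Part (a) is (2) at $x^*$. By (3), the function $\lambda^{-\theta}\Delta(x^*+\lambda(x-x^*))$ is nondecreasing in $\lambda$, which gives (b). Finally, (2) and (3) give

$$\Delta(x_k)-\Delta(x_{k+1})\ge\frac{\|\nabla f(x_k)\|^2}{4\mu}\ge\frac{\theta^2\Delta(x_k)^2}{4\mu D^2}.$$

So $1/\Delta(x_k)$ grows by at least $\theta^2/(4\mu D^2)$ per step. $\square$

## 3. A Lower Bound for Methods with Few Rejections

Our function decreases with unit slope along one visible axis, except on a sequence of hills of random width. On the rising side of a hill, star-convexity is maintained by a steep descent in a hidden direction. Condition A allows this descent to appear without warning, so a method that approaches quickly steps onto the hill and is rejected. A method could instead try to collect many hidden directions at one hill. But each of them costs a rejection or, by (4), a large decrease, and only a limited total decrease is available.

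### 3.1. The construction

Let $\chi(s)$ be $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$. Put

$$q(s)=\chi(s)+\chi(-s)-3,\qquad \kappa_a(s)=a\chi(2+s/a)-3a/2.$$

Then $|s|-7/2\le q(s)\le|s|-3$. The function $\kappa_a$ is convex and nondecreasing, and $\kappa_a(s)\ge s$. It equals $s$ for $s\ge-a$, equals $-3a/2$ for $s\le-2a$, and has second derivative $1/a$ in between.

For a small $\eta>0$, define the smoothed minimum

$$\operatorname{smin}(v_1,\dots,v_n)=\min\Big\{\langle\lambda,v\rangle+\tfrac\eta2(\|\lambda\|^2-1):\ \lambda\ge0,\ \textstyle\sum\lambda_i=1\Big\}.$$

It is continuously differentiable and lies in $[\min v_i-\eta/2,\ \min v_i]$. An entry exceeding the least one by more than $\eta$ has weight zero and may be omitted. If just one entry remains, smin equals it.

**Parameters.** Put $\Lambda=10^5$. Let $M\ge64$ be a power of two and $P$ a positive integer. Put

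$$Q=1+\log_2M,\quad H=PMQ,\quad G=\sqrt H,\quad R=MH,\quad R_1=22\Lambda R.$$

**Coordinates.** Work in $\mathbb R\times(\mathbb R^{d'})^{H+M+1}$, with $x_0=0$. The first coordinate is $t$. In each other factor choose, independently, a uniform vector from $\{\pm1/\sqrt{d'}\}^{d'}$. These are the *hidden directions*. They are orthonormal, and the coordinates of $x$ along them are denoted by

$$y_1,\dots,y_H,\quad u_1,\dots,u_M,\quad\omega.$$

We name a direction by its coordinate.

Distribute the indices of the $y_j$ among the dyadic blocks of $\{1,\dots,M\}$. Each block of length $2^\ell$, $0\le\ell<Q$, owns $2^\ell P$ indices, which are said to have *level* $\ell$. Let $J_i$ be the set of indices owned by blocks containing $i$. For an index $j$ of level $\ell$, draw $b_j$ uniformly from $[\ell/Q,(\ell+\frac12)/Q]$.

**Hills.** For $1\le i\le M$, *cell* $i$ is the interval $[6(i-1)H,6iH)$, with centre $c_i$. Draw $a_i$ uniformly from $[H,2H]$ and put $p_i=c_i-a_i$. All random choices are independent. Define

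$$
\begin{aligned}
A_i&=\Lambda\chi(t-p_i-\omega),\\
B_i&=12H+\Lambda\chi(c_i+a_i-t),\\
W_{ij}&=\kappa_H\big(\Lambda q(t-p_i)+Gy_j+b_j\big),\qquad j\in J_i,\\
T_i&=\operatorname{smin}\big(A_i,B_i,(W_{ij})_{j\in J_i}\big),\\
h&=\kappa_{20R}(-t)+\chi(t-6R-\omega)+\sum_{i=1}^MT_i.
\end{aligned}
$$

**Ceiling.** To hide the region beyond the last hill, put

$$U_j=R+\frac jM+\kappa_{20R}(Gu_j)+\sum_{k=j}^{M-1}(u_{k+1}-u_k-1)_+^2,$$

$$U=\operatorname{smin}(U_1,\dots,U_M),\qquad F=\operatorname{smin}(h,U).$$

Finally, fix a smooth function $\zeta_0$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. With $\zeta(x)=\zeta_0(\|x\|/R_1)$ and $\rho(x)=C_1(\|x\|-R_1)_+^2$, set

$$f=\zeta\cdot\big(\kappa_{4R}(F)+6R\big)+\rho.$$

We always take $\eta\le1/(10C_1M)$.

**Lemma 3.1** (membership in the class). *There are absolute constants $C_1\ge1$ and $\mu_0\ge\Lambda$ such that every realization $f$ belongs to $\mathcal A(\mu_0,1,3R_1)$. Moreover, $\min f=0$, $f(0)=6R$, and $f(x)\le6R$ implies $\|x\|<2R_1$.*

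**Proof.** Call a *selection* any $U_j$, or any function obtained from $h$ by replacing each $T_i$ with one of its entries. Every selection is convex and at least $-32R$.

The gradients of the selections have a common absolute Lipschitz constant $L_0$. For $U_j$ this is clear, since $G^2\le R$. For a selection from $h$, at any point at most one index $i$ has $A_i$ in its curved part, and the same holds for $B_i$ and for $q(t-p_i)$. The curvature of $\kappa_H$ contributes to the Hessian form at most

$$\frac2H\sum\big(\Lambda^2\,dt^2+G^2\,dy_{j(i)}^2\big),$$

where $j(i)$ is the selected index and the sum is over those $i$ for which the argument of $\kappa_H$ lies in $[-2H,-H]$. The points $p_i$ are at least $5H$ apart. So a given $j$ occurs in the sum at most twice, once for each sign of $t-p_i$. As $M\le H$, the sum is at most $2\Lambda^2dt^2+4\|dy\|^2$.

Let $x^*$ be the point in the span of the $t$-axis and the hidden directions with

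$$t=\omega=20R,\qquad y_j=-21\Lambda R/G,\qquad u_j=-10R/G.$$

Then $\|x^*\|\le R_1$. At $x^*$ we have $A_i=0$, $B_i=12H$ and $W_{ij}\le0$, so every selection is at most $-8R$ there.

By the definition of smin, $F$ is the pointwise minimum of a family of functions $\Phi$, each a convex combination of selections plus a constant from $[-1,0]$. Put $\psi=\kappa_{4R}(\Phi)+6R$. This function is convex and nonnegative, and $\psi(x^*)=0$. Since $\Phi\ge-33R$, we have $\|\nabla\Phi\|^2\le2L_0(\Phi+33R)$. Hence $\nabla\psi$ is $16L_0$-Lipschitz.

On the ball $\|x\|\le3R_1$ it follows that $\psi=O(R_1^2)$ and $\|\nabla\psi\|=O(R_1)$. So $\tilde\psi=\zeta\psi+\rho$ has a Lipschitz gradient with an absolute constant. Convexity of $\psi$ and the inequality $\langle\nabla\rho,x-x^*\rangle\ge2\rho$ give

$$\langle\nabla\tilde\psi,x-x^*\rangle-\tilde\psi\ge\psi\langle\nabla\zeta,x-x^*\rangle+\rho.$$

Where $\nabla\zeta\ne0$, the first term on the right is $O(R_1^2)$, while $\rho\ge C_1R_1^2$. So the right side is nonnegative for a large absolute $C_1$.

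The function $f$ is continuously differentiable and is the pointwise minimum of the $\tilde\psi$. It therefore satisfies Condition A with an absolute constant. At each point it shares its value and gradient with some $\tilde\psi$, so (3) holds with $\theta=1$. Direct substitution gives $F(0)=0$ and $f(0)=6R$. The last assertion follows from $f\ge\rho$. $\square$

From now on $P=\lceil680\mu_0/\sigma\rceil$, and (4) is used with $\mu=\mu_0$. In particular, $H\ge10^6$.

### 3.2. What a method can learn

Fix a deterministic method and $N\le R$. Call $x$ *inner* if $\|x\|<3R_1$. At all other points $f=\rho$.

For a hidden direction $e$, define $f^e$ as follows. If $e$ is $y_j$, omit all entries $W_{ij}$. If $e$ is $u_j$ or $\omega$, replace that coordinate by zero. A point *touches* $e$ if $(f,\nabla f)$ and $(f^e,\nabla f^e)$ differ there. The direction is *fresh* at step $k$ if none of $x_0,\dots,x_{k-1}$ touches it. A coordinate is *small* if its modulus is at most $\eta/G$.

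**Lemma 3.2** (a typical run). *One can choose $1/\eta$ and $d'$ polynomial in $R$ so that, with probability at least $39/40$, every inner $x_k$, $k\le N$, has these properties.*

*(a) Its coordinates along all fresh directions are small.*

*(b) If it touches a fresh $y_j$, then for some $i$ the entry $W_{ij}$ is less than every other entry of $T_i$ by more than $\eta$.*

**Proof.** The runs on $f$ and on $f^e$ coincide up to and including the first point that touches $e$. The run on $f^e$ is independent of $e$, and also of $b_j$ when $e$ is $y_j$. By Hoeffding's inequality, the coordinate along $e$ of a given inner point of that run fails to be small with probability at most $2\exp(-d'\eta^2/(18HR_1^2))$.

Let $e$ be $y_j$, and fix such a point and an $i$ with $j\in J_i$. The number $\Lambda q(t-p_i)+b_j$ is within $3\eta$ of the least other entry of $T_i$ with probability at most $12\eta Q$. Choosing first $\eta$ and then $d'$, we exclude all these events by a union bound.

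This gives (a). If $x_k$ touches a fresh $y_j$, then some $W_{ij}$ exceeds the least other entry of $T_i$ by at most $\eta$. It also differs from $\Lambda q(t-p_i)+b_j$ by at most $\eta$. This gives (b). $\square$

Let $Z_i=[c_i-a_i-4,\ c_i+a_i+4]$, which lies inside cell $i$. Define

$$S_i(t)=12H\cdot\mathbf 1_{\{t\ge c_i\}},\qquad g_i(t)=\min\{\Lambda(t-c_i),\ 12H+\Lambda(c_i-t)\}.$$

Neither function depends on $a_i$.

**Lemma 3.3** (shape of a hill). *Suppose that $\omega$ is small at a point.*

*(a) If $j\in J_i$, $y_j$ is small and $t\notin Z_i$, then $W_{ij}\ge\min\{A_i,B_i\}+1$.*

*(b) If $y_j$ is small for some $j\in J_i$, then replacing $\omega$ by zero does not change $T_i$ near the point.*

*(c) Let all $y_j$, $j\in J_i$, be small. If $t\notin Z_i$, then $T_i=S_i$ near the point. If $t\in Z_i$, then*

$$T_i\ge S_i(t)-4\Lambda,\qquad |T_i-\Lambda a_i-g_i(t)|\le4\Lambda. \tag{5}$$

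**Proof.** Put $s=t-p_i$. For small $y_j$ we have

$$\Lambda(|s|-7/2)-\eta\le W_{ij}\le\Lambda(|s|-3)+2,\qquad A_i\ge\Lambda(s_+-1).$$

To the left of $Z_i$, we have $A_i=0$ near the point, while $W_{ij}>1$ and $B_i>1$. To the right of $Z_i$, we have $B_i=12H$ near the point, while $A_i$ and $W_{ij}$ exceed $12H+1$. This proves (a) and the first part of (c).

If $s<-1$, then $A_i$ vanishes near the point for every small $\omega$. If $s\ge-1$, then $W_{ij}\le A_i-\Lambda+2$ for every small $\omega$, so $A_i$ may be omitted. This proves (b).

On $Z_i$, both $s$ and $s'=c_i+a_i-t$ are at least $-4$. The bounds above give

$$\min\{\Lambda s_+,12H+\Lambda s'_+\}-4\Lambda\le T_i\le\min\{\Lambda s,12H+\Lambda s'\}+4\Lambda.$$

The minimum on the right is $\Lambda a_i+g_i(t)$. Since $s\ge H$ when $t\ge c_i$, (5) follows. $\square$

Call cell $i$ *open* once some $y_j$, $j\in J_i$, has been touched.

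**Lemma 3.4** (few directions are found). *Assume the event of Lemma 3.2. Suppose that $x_0,\dots,x_{k'}$, $k'\le N$, has at most $M/40$ rejections, and that at most $M/4$ cells are open before step $k'$. Then, for all $k\le k'$:*

*(a) $f(x_k)\ge2R$, and if $x_k$ is accepted, then $f=h+6R+\rho$ near $x_k$;*

*(b) $x_k$ does not touch $\omega$;*

*(c) $x_k$ touches at most one fresh $y_j$, and the index $i$ in Lemma 3.2(b) then satisfies $t\in Z_i$;*

*(d) $x_0,\dots,x_k$ touch at most $PM/40$ of the $y_j$.*

**Proof.** We use induction on $k$, with one more assertion: after $r$ rejections, no $u_j$ with $j>r$ has been touched. A point that is not inner touches nothing and has $f\ge\rho>6R$. So let $x_k$ be inner, and let $r\le M/40$ be the number of earlier rejections.

*The ceiling.* The coordinates $u_j$, $j>r$, are small. Hence $U\le U_{r+1}\le R+2$. The entries $U_j$ with $j\ge r+2$ may be omitted, and the terms $(u_{l+1}-u_l-1)_+^2$ with $l\ge r+1$ vanish nearby. Thus no $u_j$ with $j\ge r+2$ is touched.

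For every $v$ we have $(v-1)_+^2-Gv\ge-G-G^2/4\ge-H$. Summing over $v=u_{l+1}-u_l$, $j\le l\le r$, gives $U_j\ge R-\eta-rH$ for $j\le r$. Consequently,

$$R/2\le U\le R+2,$$

and this remains true if $u_{r+1}$ is replaced by zero.

If $x_k$ is accepted, then $f(x_k)\le6R$. So $\zeta=1$ nearby and $F(x_k)\le0$. Therefore $F=h$ near $x_k$, and $u_{r+1}$ is not touched. This proves the additional assertion.

*The hills.* The coordinate $\omega$ is small. The function

$$\kappa_{20R}(-t)+\chi(t-6R-\omega)+\sum_iS_i(t)$$

is at least $-3H$ for every $t$, and at least $6R-1$ for $t\ge6R-1$. An open cell has $T_i\ge S_i-14H$. By Lemma 3.3(c), the other cells have $T_i=S_i$, except for at most one with $T_i\ge S_i-H$. Hence

$$h\ge-4H-\tfrac72R>-4R+1,\qquad\text{and}\qquad h\ge2R\ \text{ if }t\ge6R-1.$$

Thus $F>-4R$. If $\|x_k\|\le2R_1$, then $f(x_k)\ge2R$; otherwise $f(x_k)\ge\rho>6R$. This proves (a).

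For $t\ge6R-1$ we have $F=U$ nearby, also when $\omega$ is replaced by zero. For $t<6R-1$, the term $\chi(t-6R-\omega)$ vanishes nearby. By (d) at earlier steps, one of the $PM$ indices of the top level is fresh, and it belongs to every $J_i$. Lemma 3.3(b) now gives (b).

Part (c) follows from Lemmas 3.2(b) and 3.3(a), since the intervals $Z_i$ are disjoint.

*The count.* Let an accepted point touch a fresh $y_j$. Near it, $T_i=W_{ij}$ for the index $i$ in (c), so $\partial h/\partial y_j=G$. Also $|\partial\rho/\partial y_j|\le2C_1|y_j|\le G/2$. Hence $\|\nabla f\|\ge G/2$ at this point, and by (4) the next accepted value is lower by at least $\sigma H/(4\mu_0)$.

All accepted values lie in $[2R,6R]$. So there are at most $1+16\mu_0M/\sigma$ such points. Adding the rejected points, the number of touched $y_j$ is at most

$$M/40+1+16\mu_0M/\sigma\le17\mu_0M/\sigma\le PM/40.\qquad\square$$

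Put $n=H/4000$. In the setting of Lemma 3.4, the *visits* to cell $i$ are the inner points $x_k$, $1\le k\le k'$, whose coordinate $t$ lies in that cell. Call the cell *cheap* if the following hold after step $k'$.

1. It is open, and no index of positive level in $J_i$ has been touched.
2. Each of its visits is accepted, and so is the point evaluated just before it.
3. It has at most $n$ visits.
4. The decreases $f(x_{k-1})-f(x_k)$ at its visits sum to at most $80H$.

**Lemma 3.5** (cheap cells are unlikely). *For each $i$ there is a set $I_i\subset\mathbb R$ of measure at most $H/200$, determined by the random variables other than $a_i$, such that $a_i\in I_i$ whenever cell $i$ is cheap in the setting of Lemma 3.4.*

**Proof.** Replace $T_i$ by $S_i$ in the construction, giving $S_i$ the derivative zero. Denote the resulting functions by $\tilde h,\tilde f$, and the first $N$ steps of the run on $\tilde f$ by $\tilde x_k$. None of these depends on $a_i$. For each visit $\tilde x_k$ to cell $i$, put

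$$\tilde d_k=\tilde f(\tilde x_{k-1})-\big(\tilde h(\tilde x_k)+6R+\rho(\tilde x_k)\big).$$

Call the visit *eligible* if there are fewer than $n$ earlier visits, and their numbers $\tilde d_l$ are nonnegative with sum at most $80H$. The eligible visits form an initial segment of at most $n+1$ visits.

Suppose that the cell is cheap. By Lemma 3.4(c), its indices of level zero can first be touched only when $t\in Z_i$. So the true run has a first inner point $x_k$ with $t\in Z_i$, where $1\le k\le k'$, and all of $J_i$ is fresh at step $k$. By Lemma 3.3(c), the two runs coincide through $x_k$. By Lemma 3.4(a), at earlier visits $\tilde d_l$ is the true decrease. Hence $k$ is eligible.

The true decrease at step $k$ is $\tilde d_k-(T_i-S_i)(x_k)$. By (5) and cheapness, it lies between $0$ and $\min\{80H,\tilde d_k+4\Lambda\}$. The second inequality in (5) then confines $a_i$ to an interval, determined by the auxiliary run and $k$, of length at most

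$$\Lambda^{-1}\min\{80H,(\tilde d_k)_+\}+12.$$

Let $I_i$ be the union of these intervals over all eligible visits. For the eligible visits other than the last, the $\tilde d_k$ are nonnegative and sum to at most $80H$. Therefore

$$|I_i|\le160H/\Lambda+12(n+1)\le H/200.\qquad\square$$

### 3.3. The main theorem

**Theorem 3.1** (lower bound under Condition A). *There are absolute constants $c,C>0$ with the following property. Let $\sigma\in(0,1]$, $K=\mu D^2/\delta\ge C/\sigma$, and*

$$N\le cK,\qquad m\le c\sqrt{\sigma K/\log K}.$$

*For every randomized method there is an $f\in\mathcal A(\mu,1,D)$, in a dimension polynomial in $K$, on which the method reaches accuracy $\delta$ within $(N,m)$ with probability at most $1/8$.*

**Proof.** First consider the random function above and a deterministic method. Let $N\le Mn/20=R/80000$ and $m\le M/40$.

Assume the event of Lemma 3.2, and suppose that the method finds a value below $2R$ within $(N,m)$. By Lemma 3.4(a), more than $M/4$ cells are open before this happens. Let $k'$ be the step at which their number first exceeds $M/4$. Lemma 3.4 applies up to step $k'$. We count the open cells that violate each requirement of cheapness.

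*Requirement 1.* Suppose that a fresh index $j$ of level $\ell\ge1$ is touched through the entry $W_{ij}$. Then all indices of level $\ell-1$ in $J_i$ were touched earlier. Otherwise one of them would be small, and its entry would be less than $W_{ij}$ by at least $1/(2Q)-2\eta>0$, contrary to Lemma 3.2(b).

Consider the maximal dyadic blocks of length at least two that own a touched index. They are disjoint, and they cover the open cells violating requirement 1. One of length $2^\ell$ has a half whose $2^{\ell-1}P$ indices have all been touched. By Lemma 3.4(d), their total length is at most $(2/P)(PM/40)=M/20$.

*Requirements 2 and 3.* These fail for at most $2m\le M/20$ and $N/n\le M/20$ cells, respectively.

*Requirement 4.* For cells satisfying requirement 2, the decreases are nonnegative and their total is at most $4R$. So at most $4R/(80H)=M/20$ of these cells violate requirement 4.

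More than $M/20$ cells are therefore cheap. By Lemma 3.5, the expected number of indices $i$ with $a_i\in I_i$ is at most $M/200$. Markov's inequality bounds the probability of success by $1/10+1/40=1/8$. For a randomized method, averaging over the seed gives one realization $f$ with the same bound.

It remains to rescale. We have $\mu_0(3R_1)^2/R=C_0R$ with an absolute constant $C_0$, and $R=PM^2(1+\log_2M)$. Choose the largest power of two $M$ with $C_0R\le K$. For $K\ge C/\sigma$ with $C$ large, this gives

$$M\ge64,\qquad R\ge K/(8C_0),\qquad M\ge c'\sqrt{\sigma K/\log K},$$

with an absolute $c'>0$. Scale the argument and the values of $f$ so that $(\mu_0,3R_1)$ becomes $(\mu,D)$. The test (4) is invariant under this change, and the value $R$ becomes $\mu D^2/(C_0R)\ge\delta$. The theorem follows for a small enough $c$. $\square$

The matching upper bound uses the random intermediate point of [8, 9]. We include the proof to check that Condition A suffices.

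**Lemma 3.6** (acceleration without descent). *On $\mathcal A(\mu,\theta,D)$, a randomized method that knows $\mu$ and $\theta$ finds a point with $\Delta\le\delta$ in at most $23\sqrt K/\theta$ evaluations, with probability at least $1/2$.*

**Proof.** Start from a point $\bar x$ with $f(\bar x)\le f(x_0)$. Put $x=z=\bar x$ and $\tau=8/(\theta n)$, and repeat the following step $n$ times. Draw $s$ from the exponential distribution with mean $\tau$, and set

$$p=z+e^{-s}(x-z),\quad g=\nabla f(p),\quad x'=p-\frac g{2\mu},\quad z'=z-\frac g{2\mu\tau}.$$

Integration by parts gives $\mathbb E f(p)-f(x)=\tau\,\mathbb E\langle g,z-p\rangle$. For $\Psi=\Delta(x)+\mu\tau^2\|z-x^*\|^2$, inequalities (2) and (3) then give

$$\mathbb E\Psi'-\Psi\le-\tau\,\mathbb E\langle g,p-x^*\rangle\le-\tau\theta\,\mathbb E\Delta(p).$$

So the best of $\bar x$ and the $n$ points $p$ has expected error at most $\Delta(\bar x)/8+8\mu D^2/(\theta n)^2$. Restart from that point, with $n=1,2,4,\dots$. By induction, the expected error after the round of length $n$ is at most $16\mu D^2/(\theta n)^2$. Stop at the first $n\ge\sqrt{32K}/\theta$ and apply Markov's inequality. $\square$

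Let $\mathcal E(N,m)$ be the infimum of the accuracies that some method reaches within $(N,m)$, with probability at least $1/2$, on every $f\in\mathcal A(\mu,\theta,D)$.

**Corollary 3.1** (the all-or-nothing law). *Fix $\theta\in(0,1]$ and $\sigma\in(0,1/4]$. There are $c_\sigma,C_\theta>0$ such that, for $N\ge1$ and $0\le m\le N$,*

$$\frac{c_\sigma\,\mu D^2}{N+m^2\log(m+2)}\le\mathcal E(N,m)\le\frac{C_\theta\,\mu D^2}{N+m^2}.$$

**Proof.** For the lower bound, apply Theorem 3.1 with $K$ equal to a large multiple of $N+m^2\log(m+2)$. For the upper bound, use the better of Lemma 2.1(c) with $N$ steps and Lemma 3.6 with $m$ evaluations. $\square$

## 4. Algorithms with Few Rejections and Their Convergence

Under either additional assumption, a rejected trial can be made to reveal much more about $x^*$ than in Section 3.

### 4.1. Functions with a Lipschitz gradient

Let $\nabla f$ be $L$-Lipschitz with $L=2\mu$. Convexity is not assumed.

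**Algorithm 1** (one phase, with parameters $\tau\in(0,1/12]$, $\nu>0$ and an integer $\bar m\ge1$).

*Step 0.* Let $x$ be the current accepted point. Put $z=x$.

*Step 1.* If $\|\nabla f(x)\|^2\ge2L\nu$, accept $x-\nabla f(x)/L$ as the new $x$ and repeat Step 1.

*Step 2.* Put $p(s)=z+e^{-\tau s}(x-z)$. If $f(p(1))\le f(x)-\nu$, accept $p(1)$ and go to Step 1.

*Step 3 (correction).* Draw $s_1,s_2$ independently and uniformly from $[0,1]$. Put

$$v=\frac{\nabla f(p(s_1))}{2L},\qquad \hat p=p(s_2)+\mathbf 1_{\{s_2<s_1\}}v,\qquad z'=z-\frac{\nabla f(\hat p)}{18L\tau}.$$

Replace $z$ by $z'$. If $f(\hat p)\le f(x)-\nu$, accept $\hat p$. Stop after $\bar m$ corrections; otherwise go to Step 1.

Each accepted step lowers $f$ by at least $\nu$ and satisfies (4) with $\sigma=1/4$. Each correction accounts for at most three rejections.

**Lemma 4.1** (expected effect of a correction). *Conditionally on the past,*

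$$\mathbb E\|z'-x^*\|^2\le\|z-x^*\|^2-\frac{\tau\theta\,\mathbb E\Delta(\hat p)-2\nu}{9L\tau^2}.$$

**Proof.** Write $g_0=\nabla f(x)$, $g_1=2Lv$, $\hat g=\nabla f(\hat p)$ and $V=\mathbb E\|g_1\|^2$. Since $p'(s)=\tau(z-p(s))$, integration over $s_2$ gives

$$
\begin{aligned}
\tau\,\mathbb E\big[\langle\hat g,z-p(s_2)\rangle\mid s_1\big]
&=f(p(s_1)+v)-f(x+v)+f(p(1))-f(p(s_1))\\
&\ge-\nu+\langle g_1-g_0,v\rangle-L\|v\|^2\\
&\ge-\nu+\frac L2\|v\|^2-\frac{\|g_0\|^2}{2L}\ \ge\ \frac{\|g_1\|^2}{8L}-2\nu.
\end{aligned}
$$

Next, $\|\hat g\|\le\|\nabla f(p(s_2))\|+\|g_1\|/2$. Hence $\mathbb E\|\hat g\|^2\le9V/4$ and $\mathbb E|\langle\hat g,v\rangle|\le3V/(4L)$. Using (3) at $\hat p$ and $\tau\le1/12$, we obtain

$$\tau\,\mathbb E\langle\hat g,z-x^*\rangle\ge\tau\theta\,\mathbb E\Delta(\hat p)-2\nu+\frac V{16L}.$$

Substitute these estimates into the expansion of $\|z'-x^*\|^2$. The terms containing $V$ cancel. $\square$

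**Theorem 4.1** (Lipschitz gradient). *Let $f\in\mathcal A(\mu,\theta,D)$ have a $2\mu$-Lipschitz gradient, and let $1\le m\le\sqrt K$. A randomized method that knows $\mu,\theta,D$ returns a point with $\mathbb E\Delta\le\delta$. It makes at most $21m$ rejections for $\sigma=1/4$, and its expected number of evaluations is $O(K/(\theta^2m))$.*

**Proof.** A phase ends at a point $x$ with $\Delta(x)\le\Delta(\hat p)+\nu$ for each of its points $\hat p$. Summing Lemma 4.1 over the corrections gives

$$\mathbb E\Delta(x)\le\frac{9L\tau D^2}{\theta\bar m}+\frac{3\nu}{\tau\theta}. \tag{6}$$

First take $\lceil4K/(\theta^2m)\rceil$ steps of steepest descent, after which $\Delta\le m\delta$. Then run phases $j=\lfloor\log_2m\rfloor,\dots,1,0$ with

$$\delta_j=2^j\delta,\qquad \bar m=\lceil m2^{-j/2}\rceil,\qquad \tau=\frac{\theta\bar m\delta_j}{18LD^2},\qquad \nu=\frac{\tau\theta\delta_j}6.$$

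Here $\tau\le m^{3/2}/(18K)\le1/12$. By (6), phase $j$ ends with expected error at most $\delta_j$, and so it begins with expected error at most $2\delta_j$. Its expected number of accepted steps is at most

$$2\delta_j/\nu\le432\cdot2^{-j/2}K/(\theta^2m).$$

It makes at most $6m2^{-j/2}$ rejections. Summing over $j$ and using $m\le K/m$ completes the proof. $\square$

Markov's inequality converts this into a guarantee with probability $1/2$, with changed constants. The choice $m\asymp K^{\alpha/(1+\alpha)}$ gives the second row of the table.

### 4.2. A fully adaptive method for pseudo-convex functions

Now let $f\in\mathcal A(\mu,\theta,D)$ be pseudo-convex, with no Lipschitz assumption. As in [1], the method keeps an estimate $\varepsilon$ of $\mu$ that can only increase. It also keeps a momentum $w$, corrected as in the perceptron algorithm [16]. It stops if it finds a zero gradient, since that point is a global minimizer.

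**Algorithm 2** (one cycle, with a target decrease $E>0$ and integers $n\ge m\ge1$).

*Step 0.* Put $\nu=E/n$. Begin a *series*: set $w=0$, $c=0$ and $\bar f=f(x)$, where $x$ is the current accepted point.

*Step 1.* Put $g=\nabla f(x)$ and $r=\sqrt{\nu/\varepsilon}$. If $\|g\|^2<4\varepsilon\nu$, go to Step 2. Otherwise evaluate $y=x-g/(2\varepsilon)$. If $f(y)\le f(x)-\|g\|^2/(4\varepsilon)$, go to Step 4. If not, double $\varepsilon$ and repeat Step 1.

*Step 2.* Evaluate $y=x+w$. If $f(y)\le f(x)-\nu$, go to Step 4.

*Step 3.* Put $\xi=\nabla f(y)/\|\nabla f(y)\|$ and evaluate $u=x+r\xi$. If $f(u)>f(x)+3\nu$, double $\varepsilon$. Otherwise make a *correction*: replace $w$ by $w-r\xi$ and $c$ by $c+1$. If $c=m$, end the cycle as *interrupted*. Otherwise go to Step 1.

*Step 4.* Accept $y$ as the new $x$. If $f$ has decreased by at least $E$ during the cycle, end it as *complete*. Otherwise, begin a new series if $\bar f-f(x)\ge cE/m$, and in either case go to Step 1.

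**Algorithm 3** (the full method). Choose $\alpha\in(0,1]$ and initial values $\varepsilon=\varepsilon_0>0$, $E=E_0>0$. In stage $j=0,1,\dots$, run cycles with

$$n_j=2^j,\qquad m_j=\lceil2^{\alpha j}\rceil.$$

Double $E$ after a complete cycle, and halve it after an interrupted one. End the stage as soon as both outcomes have occurred in it.

Assume $\varepsilon_0\le2\mu$, which can be arranged by increasing $\mu$. By (2), neither doubling can occur when $\varepsilon\ge\mu$. So always $\varepsilon\le2\mu$, and accepted steps satisfy (4) with $\sigma=1/8$.

Each accepted step lowers $f$ by at least $\nu$, so a cycle has at most $n$ of them. It has at most $2m$ corrections: at most $m$ in the series closed at Step 4, and at most $m$ in the last series. Each correction and each doubling of $\varepsilon$ accounts for at most two rejections.

**Lemma 4.2** (meaning of an interruption). *If an interrupted cycle ends with error $\Delta>0$, then*

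$$E>8\Delta\min\Big\{1,\frac{\Delta}{\delta(n,m)}\Big\},\qquad\text{where}\quad \delta(n,m)=\frac{2^{18}\mu D^2}{\theta^3nm}.$$

*In particular, $\Delta\le\max\{\delta(n,m),E/8\}$.*

**Proof.** Suppose that the inequality fails. Put

$$\tau=\frac{4\nu}{\theta\Delta},\qquad\lambda=\tau n,\qquad\beta=\frac{2\mu\tau^2D^2}{\nu}=\frac{8\lambda\mu D^2}{n\theta\Delta}.$$

Then $\lambda\le(32/\theta)\min\{1,\Delta/\delta(n,m)\}$, which gives

$$28\max\{1,\lambda\}\,\beta\le m. \tag{7}$$

Since $\Delta\le\mu D^2$ and $m\le n$, (7) implies $224\lambda^2\le n^2$. So $\tau\le1/4$. We show that no series has more than $7\beta$ corrections. As $7\beta<m$, this contradicts the interruption.

Put $e=w+\tau(x-x^*)$ and $\varrho=\tau D$. At a correction, consider the point $v=x^*+(1-\tau)(u-x^*)$. By Lemma 2.1(b) and $\Delta(x)\ge\Delta$,

$$\Delta(v)\le(1-\theta\tau)(\Delta(x)+3\nu)\le\Delta(x)-\nu<\Delta(y).$$

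Pseudo-convexity gives $\langle\xi,v-y\rangle<0$. Since $v-y=(1-\tau)r\xi-e$, this means

$$\langle\xi,e\rangle>(1-\tau)r\ge3r/4. \tag{8}$$

Thus a correction lowers $\|e\|^2$ by at least $r^2/2\ge\nu/(4\mu)$.

Consider a series with at least one correction. It starts with $\|e\|\le\varrho$. Its first correction precedes its accepted steps, because an accepted step with $c=0$ ends the series. By (8), from then on $r\le4\varrho/3$.

An accepted step that lowers $f$ by $s\nu$ has $s\ge1$ and length at most $s\max\{r,\|w\|\}$. This is clear for Step 2. A step from Step 1 has length $l\ge r$ and lowers $f$ by at least $\varepsilon l^2\ge\nu l/r$. Also $\|w\|\le\|e\|+\varrho$. Hence the step increases $\|e\|$ by at most $\tau s(\|e\|+4\varrho/3)$.

Suppose that the series reaches correction number $\lfloor7\beta\rfloor+1$. Before it, the rule in Step 4 keeps the sum of the numbers $s$ at most $7\beta n/m$. So $\tau\sum s\le1/4$ by (7). Throughout this period,

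$$\|e\|+4\varrho/3\le\tfrac73\varrho\exp(1/4)\le3\varrho.$$

The accepted steps therefore add at most $10\varrho^2\tau\sum s\le5\varrho^2/2$ to $\|e\|^2$. The number of corrections is then at most

$$\tfrac72\varrho^2\cdot4\mu/\nu=7\beta,$$

a contradiction. $\square$

**Theorem 4.2** (fully adaptive acceleration). *Let $f\in\mathcal A(\mu,\theta,D)$ be pseudo-convex, and let $\varepsilon_0\le2\mu$. For $0<\delta\le\mu D^2$, put*

$$T=(K/\theta^3)^{1/(1+\alpha)},\qquad \ell_0=|\log_2(E_0/\delta)|+\log_2(2\mu/\varepsilon_0).$$

*Algorithm 3 finds a point with $\Delta\le\delta$ in $O(T+\ell_0)$ evaluations, with $O(T^\alpha+\ell_0)$ rejections for $\sigma=1/8$. The constants depend only on $\alpha$. The algorithm does not use $\mu$, $\theta$, $D$, $\delta$ or the optimal value.*

**Proof.** Put $\delta_j=\delta(n_j,m_j)$, so that $\delta_j\le4\delta_{j+1}$. We claim that stage $j$ begins with error at most $4\delta_j$ and, if it ends, ends with error at most $\delta_j$.

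The first assertion holds for $j=0$ by Lemma 2.1(a). The last two cycles of a stage are, in some order, a complete one with a target $E'$ and an interrupted one with the target $2E'$. Completeness gives $E'\le4\delta_j$. Lemma 4.2 then bounds the final error by $\max\{\delta_j,2E'/8\}=\delta_j$. This proves the claim by induction.

Let $J$ be the first index with $\delta_J\le\delta$. Then $2^J=O(T)$. Consider the cycles that end with error above $\delta$. They belong to stages $j\le J$, and $\delta_j\le4^{J-j}\delta$. By the claim and Lemma 4.2, in stage $j$,

$$E\le4^{J-j+1}\delta\ \text{ for a complete cycle},\qquad E>4^{-(J-j)}\delta\ \text{ for an interrupted one}.$$

Within a stage, the targets are successively doubled or successively halved. The first target of stage $j\ge1$ is one of the last two targets of stage $j-1$, so it differs from $\delta$ by a factor $2^{O(J-j+1)}$. Stage $j\ge1$ therefore has $O(J-j+1)$ such cycles. Stage $0$ has $O(J+1+|\log_2(E_0/\delta)|)$ of them. One further cycle reaches accuracy $\delta$.

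A cycle of stage $j$ uses $O(2^j)$ evaluations and $O(2^{\alpha j})$ rejections, apart from doublings of $\varepsilon$. There are at most $\log_2(2\mu/\varepsilon_0)$ doublings in total. Summing over $j$ proves the theorem. $\square$

**Remark 4.1.** For $\alpha=1$, the rate is $O(\mu D^2/(\theta^3k^2))$. Its order in $k$ is optimal in high dimension already for convex functions [12]. The same estimate is proved in [5] without pseudo-convexity, using exact line search and restarts based on $\theta$ and the optimal value. Algorithm 3 needs none of these, and avoids the logarithmic factor of the binary search in [6].

## 5. Conclusions

For quasar-convex functions satisfying Condition A, we have determined the best dimension-free error with $N$ evaluations and $m$ violations of the sufficient decrease test, up to a logarithm. It has the order $\mu D^2/(N+m^2)$, so steepest descent cannot be improved in order until $m$ is almost $\sqrt N$. A Lipschitz gradient or pseudo-convexity makes any polynomial number of rejections useful. In the pseudo-convex case, this requires no knowledge of the problem's parameters.

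Two questions remain. The first is whether the logarithm in Corollary 3.1 is necessary; in our proof it comes from the dyadic sharing of hidden directions. The second is to find the corresponding law when any decrease, however small, is enough for acceptance.
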